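# What the Selection Diagram Is Worth: Sharp Worst-Case Limits for Hybrid Trials with an Unknown Adjustment Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** External controls improve a randomized trial when they are exchangeable with the internal controls given a known set of covariates. We determine how much of this improvement can be guaranteed when one of $K$ candidate sets is valid but the analyst does not know which. We consider finite-valued covariates, bounded outcomes and worst-case local asymptotic performance, with the sample size tending to infinity before $K$. Two candidates already remove every guaranteed gain in power. For mean squared error, the guaranteed fraction of the known-set gain is $(2+o(1))\log K/K^2$. For fixed-length confidence intervals, the squared normal quantile can be reduced by $(1+o(1))\pi^2/K^2$ and no more, provided the relative known-set gain is bounded away from zero. This last constant does not depend on the proportion of external controls. Explicit estimators attain both constants. In a selection diagram that admits an adjustment set, $K=2^u$, where $u$ counts the covariates whose status as a cause of the outcome is unknown.

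## 1. Introduction

A trial with a small control arm can gain precision from control patients observed elsewhere. Valancius et al. (2024), motivated by a study of spinal muscular atrophy (SMA), give a framework for such hybrid trials. Their Assumption 4 asks that *some* subset of the covariates make the two control groups mean-exchangeable. A selection diagram drawn by the investigator supplies the subset, and their Theorem 2 gives efficient inference once it is supplied. They also observe that the internal controls make the validity of a subset testable. One might therefore hope to keep the assumption, drop the diagram, and let the data find the subset. This raises two questions. **(1)** Which features of the diagram must be known? **(2)** How much of the efficiency gain survives when they are not?

The answer to (1) follows from a known separation lemma: it suffices to know which covariates are causes of the outcome. Our main contribution is the answer to (2). Let $B_0$ be the trial-only variance bound and $\Gamma$ the reduction available from a known valid set. With one valid set among $K\ge2$ candidates, and under the conditions of Section 4, the best worst-case performance is as follows.

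| Criterion | Valid set known | Valid set unknown |
|---|---|---|
| One-sided power at effect $t/\sqrt n$ | $\Phi(t/\sqrt{B_0-\Gamma}-z_\alpha)$ | $\Phi(t/\sqrt{B_0}-z_\alpha)$ |
| $n\times$ mean squared error | $B_0-\Gamma$ | $B_0-(2+o(1))\,\Gamma\log K/K^2$ |
| $c^2$, for an interval $\hat\tau\pm c\sqrt{B_0/n}$ | $z_{\alpha/2}^2(1-\Gamma/B_0)$ | $z_{\alpha/2}^2-(1+o(1))\,\pi^2/K^2$ |

The same results hold with $K/r$ in place of $K$ when at least $r$ candidates are valid.

### 1.1 Related Work

The efficiency bound for a known set is due to Li et al. (2023). With unrestricted bias, external data generally cannot improve valid tests or intervals (Kopp-Schneider et al., 2020; Chen et al., 2021). Armstrong et al. (2025) and Yao and Yin (2026) adapt to a bias of unknown size. In our model the bias is exactly zero for one candidate and unrestricted for the others.

Several authors work with a list of candidates. Hussain et al. (2022) screen observational estimators against a trial, assuming that at least one is valid. Triantafillou and Cooper (2021) and Lelova et al. (2025) score adjustment sets by combining experimental and observational data. Ghosh and Rothenhäusler (2026) reweight the target population until the candidates agree. Our question is the minimax gain for the original estimand. The gap between pointwise and uniform guarantees under an unknown graph was emphasized by Robins et al. (2003). Cai and Low (2004) bound minimax risks over unions of convex sets up to multiplicative factors, which is too coarse to separate $B_0$ from $B_0-\Gamma$.

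Our proofs borrow the squared-sine prior and the tangent correction from the bounded normal mean problem (Levit, 1980; Bickel, 1981). They also use a lattice spaced at the length of the interval, as in Zeytinoglu and Mintz (1984). Here the parameter is unbounded and the candidate estimates have arbitrary correlations. The new ingredient, Lemma 3, handles both at no cost in the leading constant.

A special case concerns the Fisher information of a normal mixture with $K$ atoms. Barletta and Dytso (2026) give lower bounds of order $K^{-2}$ on the line. We show that the infimum is $(2+o(1))\log K/K^2$. The logarithm has the same origin as in the approximation of normal mixtures by finite ones (Ma et al., 2024).

### 1.2 Outline

Sections 2 and 3 define the model and relate it to selection diagrams. Section 4 states the lower bounds and their attainment. Section 5 describes the estimators, and Section 6 evaluates the interval bound for the SMA design. Proofs are in the Supporting Information.

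## 2. Setting

### 2.1 Data Structure

We observe $n$ independent copies of $(Y,Z,A,D)$. The outcome $Y$ lies in $[0,1]$, and each coordinate of $Z=(Z_1,\dots,Z_p)$ takes finitely many values. Trial participants have $D=1$ and receive treatment $A=1$ with known probability $\pi_a\in(0,1)$, independently of $Z$ and of the potential outcomes $Y^0,Y^1$. External controls have $D=A=0$. We assume $Y=Y^A$ and write $q=\Pr(D=1)$.

A law is *regular* if every value of $(D,Z)$ has positive probability and $Y$ has positive variance in every cell of $(Z,A,D)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Target Parameter

The target is the average treatment effect in the trial population,
$$\tau=E[Y^1-Y^0\mid D=1]=E[\mu_1(Z)-\mu_0(Z)\mid D=1],$$
where $\mu_a(z)=E[Y\mid Z=z,A=a,D=1]$.

## 3. Causal Identification

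For $S\subseteq\{1,\dots,p\}$, let $\Delta_S$ be the vector with coordinates
$$\Delta_{S,x}=E[\mu_0(Z)\mid Z_S=x,D=1]-E[Y\mid Z_S=x,D=0].$$
Call $S$ *valid* if $\Delta_S=0$. Fix a family $\mathcal S$ of $K$ distinct sets and an integer $1\le r\le K$, and put $m=K/r$.

**Assumption 1.** *At least $r$ members of $\mathcal S$ are valid.*

Let $\mathcal M$ be the set of laws satisfying Assumption 1. When $\mathcal S$ contains all subsets and $r=1$, this is the existence statement in Assumption 4 of Valancius et al.

### 3.1 Graphical Criteria

We represent a selection diagram as a directed acyclic graph on $Y^0$, the covariates, any unobserved variables, and a root $D$. The children of $D$ are the variables whose mechanisms may differ between sources. The diagram is *admissible* if some $Z_S$ d-separates $D$ from $Y^0$.

Adjusting for every covariate is not always safe. A cause of the outcome whose distribution differs between sources may have to be included. A marker of an unobserved cause, recorded differently in the two sources, is a collider and may have to be excluded.

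Suppose the covariates in $\mathcal C$ are known to be ancestors of $Y^0$, those in a set $\mathcal U$ of size $u$ are undetermined, and the rest are known not to be ancestors. Set
$$\mathcal S=\{\mathcal C\cup T:T\subseteq\mathcal U\},\qquad r=1,\qquad m=2^u. \tag{1}$$

**Proposition 1.** *Under (1), every law generated by an admissible diagram consistent with this knowledge belongs to $\mathcal M$. Conversely, every regular law in $\mathcal M$ with a binary outcome is generated by such a diagram.*

## 4. Estimation

### 4.1 Efficiency Criteria

At a regular law $P$, let $\psi$ and $\dot\Delta_S$ be the influence functions of the cell-wise plug-in estimators of $\tau$ and $\Delta_S$. Define
$$B_0=\operatorname{Var}(\psi),\qquad V_S=\operatorname{Var}(\dot\Delta_S),\qquad \gamma_S=\operatorname{Cov}(\dot\Delta_S,\psi),\qquad \Gamma_S=\gamma_S^\top V_S^{-1}\gamma_S .$$
The matrix $V_S$ is invertible because the external outcomes add a positive diagonal matrix to it. By the usual projection argument, $B_0$ is the trial-only efficiency bound and $B_0-\Gamma_S$ is the bound when $S$ is known to be valid. Let $\Gamma$ be the smallest $\Gamma_S$ among the candidates valid at $P$. This is the gain guaranteed to an analyst who is handed a valid set.

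Let $\mathcal M_\epsilon(P)$ consist of the laws in $\mathcal M$ within total variation distance $\epsilon$ of $P$. The local minimax risk is
$$\mathcal R(P)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{Q\in\mathcal M_\epsilon(P)}nE_Q\{\hat\tau-\tau(Q)\}^2 .$$
For $\alpha\in(0,1)$, let $c_\alpha(P)$ be the infimum of those $c$ for which some $\epsilon>0$ and some estimators satisfy
$$\liminf_{n\to\infty}\ \inf_{Q\in\mathcal M_\epsilon(P)}Q\Big\{|\hat\tau-\tau(Q)|\le c\sqrt{B_0(P)/n}\Big\}\ge1-\alpha .$$
Estimators may be randomized. The trial-only estimator has risk $B_0$ and multiplier $z_{\alpha/2}$.

### 4.2 Lower Bounds

Let $P^\circ$ be the law under which $Z$ is uniform and independent of $D$, and $Y$ is a fair coin independent of $(Z,A,D)$. Every set is valid at $P^\circ$. With
$$v_1=\frac1{4q\pi_a},\qquad v_0=\frac1{4q(1-\pi_a)},\qquad v_e=\frac1{4(1-q)},$$
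every coordinate of $\gamma_S$ equals $-v_0$, and $V_S$ is diagonal with entries $(v_0+v_e)/\Pr(Z_S=x)$. Hence
$$B_0=v_1+v_0,\qquad \Gamma_S=\Gamma=\frac{v_0^2}{v_0+v_e}\quad\text{for every }S.$$
At this law, $B_0-\Gamma$ is the bound attained in Theorem 2 of Valancius et al.

**Theorem 1.** *Fix $\mathcal S$, $r$ and $q,\pi_a\in(0,1)$, and let $k=\lfloor m\rfloor$. There are finite covariate alphabets, binary in case (1), for which the following hold at $P^\circ$.*

*(a) Suppose $k\ge2$ and fix $t,\epsilon>0$. If tests of $\tau=0$ have asymptotic level $\alpha$ uniformly over $\mathcal M_\epsilon(P^\circ)$, then their smallest power over laws in $\mathcal M_\epsilon(P^\circ)$ with $\tau=t/\sqrt n$ has limit superior at most $\Phi(t/\sqrt{B_0}-z_\alpha)$.*

*(b) We have $c_\alpha(P^\circ)\ge c$ for every $c>0$ such that*
$$2\Phi(-c)-\frac{\pi^2}{(k+1)^2}\,\frac{\phi(c)}{c}>\alpha. \tag{2}$$
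*In particular, $c_\alpha(P^\circ)^2\ge z_{\alpha/2}^2-(1+o(1))\pi^2/m^2$ as $m\to\infty$.*

*(c) As $m\to\infty$, $\ \mathcal R(P^\circ)\ge B_0-(2+o(1))\,\Gamma\log m/m^2$.*

*The $o(1)$ terms depend only on $m$ and, in (b), on $\alpha$.*

The bound in (a) is the power of the one-sided trial-only test.

### 4.3 Attainment

**Theorem 2.** *For all finite covariate alphabets, all $\mathcal S$ and $r$, and every regular $P\in\mathcal M$, the following hold as $m\to\infty$.*

*(a) $\mathcal R(P)\le B_0-(2-o(1))\,\Gamma\log m/m^2$, where $o(1)$ depends only on $m$.*

*(b) Fix $g\in(0,1)$. If $\Gamma>gB_0$, then $c_\alpha(P)^2\le z_{\alpha/2}^2-(1-o(1))\pi^2/m^2$, where $o(1)$ depends only on $m$, $g$ and $\alpha$.*

Thus both constants are exact at $P^\circ$, and to this order no law covered by Theorem 2 is less favorable.

**Corollary 1.** *Consider the admissible diagrams with $u$ undetermined covariates. If $u\ge1$, no gain in local power can be guaranteed. As $u\to\infty$, the worst-case value of $(B_0-\mathcal R)/\Gamma$ over regular laws with $\Gamma>0$ is $(2\log2+o(1))\,u4^{-u}$.*

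**Corollary 2.** *The infimum of the Fisher information $I(f)=\int f'^2/f$ over mixtures $f$ of $K$ unit-variance normal densities on the line is $(2+o(1))\log K/K^2$.*

The two rates have a common explanation. In the hardest laws, the values of $E[Y^0\mid D=1]$ proposed by the candidates form a lattice, and the analyst gains only from knowing its range. Under squared error, the spacing must be of order $1/\sqrt{\log m}$ standard errors, or the gaps between lattice points become useful. For a fixed-length interval, the spacing can be matched to the length of the interval, and the gaps are then of no use. This removes both the logarithm and the dependence on $\Gamma$.

## 5. Analysis Pipeline

The estimators in Theorem 2 are constructed as follows.

1. Use the first $\lceil\sqrt n\rceil$ observations as a pilot sample, and mark its plug-in estimates with hats. Retain $\hat{\mathcal S}=\{S\in\mathcal S:\|\hat\Delta_S\|\le n^{-1/8}\}$.
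2. Set $G=\min_{S\in\hat{\mathcal S}}\hat\Gamma_S$ for estimation, or $G=g\hat B_0$ for intervals.
3. From the other observations, compute the plug-in estimates $\tilde\tau$ and $\tilde\Delta_S$. With independent standard normal variables $\zeta_S$, form
$$W_S=\frac{\sqrt{nG}}{\hat\Gamma_S}\,\hat\gamma_S^\top\hat V_S^{-1}\tilde\Delta_S+\sqrt{1-G/\hat\Gamma_S}\ \zeta_S,\qquad S\in\hat{\mathcal S}. \tag{3}$$
4. Add to $\tilde\tau$ the bounded correction in (12) or (13) below, computed from $W$ and the pilot estimate $\hat\Sigma$ of its asymptotic covariance. Truncate the result to $[-1,1]$.

If a step is undefined or fewer than $r$ sets are retained, report $\tilde\tau$, with empty cell means set to zero. The scaling in (3) makes $\hat\Sigma$ a correlation matrix and gives every $W_S$ estimated covariance $\sqrt G$ with $\sqrt n\,\tilde\tau$.

## 6. SMA Example

The SMA analysis of Valancius et al. adjusts for four covariates, and their accompanying simulation has $q=3/4$ and $\pi_a=2/3$. At $P^\circ$, these proportions give $B_0=3/2$ and $\Gamma=1/2$. With a known valid set, a 95% interval therefore needs $1.60$ trial-only standard errors on each side, compared with $1.96$ without external controls.

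Now suppose that a valid subset of four covariates exists but their causal status is unknown, so that $k=16$. At $c=1.95$, the left side of (2) is $0.0501$. No fixed-length interval that is uniformly valid near $P^\circ$ can use a multiplier below $1.95$, whatever the proportion of external controls. This is an asymptotic statement about the design, and it casts no doubt on the diagram used for the SMA data.

## 7. Discussion

The existence of a valid adjustment set guarantees very little of the gain that comes from knowing one. Each undetermined covariate divides the guaranteed gain by a factor approaching four.

These are worst-case conclusions. Sets that are invalid at $P$ can be discarded consistently, so nothing is lost asymptotically at a law with exactly one valid set. The loss occurs when several candidates disagree by amounts comparable to the sampling error of the trial.

The results have limitations. We let $n\to\infty$ before $m\to\infty$, and we do not determine the exact risk or interval length at fixed $m$. The estimators establish the constants and are not tuned for small $m$. The lower bounds apply to any larger model, but attainment is proved only for finite-valued covariates. Intervals whose length remains random in the limit are not treated.

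---

# Supporting Information

## S1. Proof of Proposition 1

We use the following fact (Tian et al., 1998; van der Zander et al., 2019). If some set of observed nodes d-separates two nodes, then so does the set of their observed ancestors, the two nodes themselves excluded. Since $D$ is a root, the covariates that are ancestors of $Y^0$ form a valid set. This set belongs to (1).

Conversely, let $S\in\mathcal S$ be valid and let $Y$ be binary. Define the law of $Y^0$ given $(Z,D)$ to be that of $Y$ given $(Z,D,A=0)$. Validity then says that $Y^0$ is independent of $D$ given $Z_S$.

Generate $Z_S$ from its law given $D$. With an independent unobserved uniform variable $V$, set $Y^0=1\{V\le E[Y^0\mid Z_S]\}$. Generate the other covariates from their law given $(D,Z_S,Y^0)$, substituting this function of $(Z_S,V)$ for $Y^0$. Finally, draw $Y^1$ from the law of $Y$ given $(Z,A=1)$. In the resulting graph, $Y^0$ has parents $Z_S$ and $V$ and has no children. Its observed ancestors are exactly $Z_S$, which d-separate it from $D$. ∎

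## S2. A Least Favorable Family

**Lemma 1.** *There are finite alphabets, binary in case (1), with the following property. For every $\epsilon>0$ and every arithmetic progression $\theta_1,\dots,\theta_k$, there are regular binary-outcome laws $Q_{n,t,\theta}$, defined for large $n$, with $\tau=t/\sqrt n$ and such that:*

*(i) for each $t$ and $j$, $Q_{n,t,\theta_j}\in\mathcal M_\epsilon(P^\circ)$ for all large $n$;*

*(ii) the experiments $\{Q_{n,t,\theta}^{\,n}\}$ are locally asymptotically normal, with limit*
$$\begin{pmatrix}\hat t\\ \hat\theta\end{pmatrix}\sim N\left\{\begin{pmatrix}t\\ \theta\end{pmatrix},\begin{pmatrix}B_0&-v_0\\-v_0&v_0+v_e\end{pmatrix}\right\}. \tag{4}$$

**Proof.** Partition $\mathcal S$ into $k$ groups of size at least $r$. Put $\theta(S)=\theta_j$ on the $j$th group, and extend $\theta(\cdot)$ arbitrarily to all subsets. By Möbius inversion,
$$\theta(S)=\beta_\emptyset+\sum_{T\in\mathcal T,\ T\subseteq S}\beta_T,$$
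where $\mathcal T$ is the family of nonempty subsets. In case (1), we instead let $\mathcal T$ consist of the singletons. We take $\beta_\emptyset=\theta_1$, give the $l$th member of $\mathcal U$ the coefficient $2^{l-1}(\theta_2-\theta_1)$, and set the other coefficients to zero. Binary expansion shows that $\theta(S)$ again runs through the progression.

For $T\in\mathcal T$ and $l\in T$, introduce a sign $\sigma_{l,T}\in\{-1,1\}$. Put $Z_l=(\sigma_{l,T})_{T\ni l}$ and $\sigma_T=\prod_{l\in T}\sigma_{l,T}$. Given $D$, let the blocks $(\sigma_{l,T})_{l\in T}$ be independent with mass functions $2^{-|T|}(1+\lambda D\sigma_T)$, where $0<\lambda<1$. Then $E[\sigma_T\mid Z_S,D]$ equals $\sigma_T$ if $T\subseteq S$, and equals $\lambda D$ otherwise. Let $Y$ be Bernoulli with mean
$$\frac12+\frac1{\sqrt n}\Big\{\sum_{T\in\mathcal T}\beta_T(\sigma_T/\lambda-D)-\beta_\emptyset D+\theta(D-q)+t(A-q\pi_a)\Big\}.$$
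It follows that $\tau=t/\sqrt n$ and that $\Delta_{S,x}=\{\theta-\theta(S)\}/\sqrt n$ for every $x$. Taking $\lambda$ small proves (i).

Expand the Bernoulli log likelihood ratio against $Q_{n,0,0}$ to second order. This gives local asymptotic normality in $(t,\theta)$, with information four times the covariance matrix of $(A,D)$. Its inverse is the matrix in (4). ∎

We use the standard consequence of (ii). A sequence of statistics that is tight under $Q_{n,0,0}$ has a subsequence that converges in law, under every $(t,\theta)$, to a single randomized statistic in experiment (4). This follows from Prohorov's theorem and Le Cam's third lemma; see van der Vaart (1998, Theorem 7.10 and its proof).

Define
$$a_j=\Big(\frac2{k+1}\Big)^{1/2}\sin\frac{\pi j}{k+1}.$$
Then $a_0=a_{k+1}=0$, $\sum_{j=1}^ka_j^2=1$, and
$$\sum_{j=0}^k(a_{j+1}-a_j)^2=4\sin^2\frac{\pi}{2(k+1)}\le\frac{\pi^2}{(k+1)^2}. \tag{5}$$

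**Lemma 2.** *Let $\Omega=\sqrt{2\log k}+4$, $h=2\pi/\Omega$ and $f(x)=\sum_{j=1}^ka_j^2\phi(x-jh)$. Then $I(f)\le(2+o(1))\log k/k^2$.*

**Proof.** Put $L=(k+1)h$ and $\omega=\pi/L$, so that $a_j^2=(h/L)\{1-\cos(2\omega jh)\}$. Let $f_*$ be the sum defining $f$, extended over all integers $j$. Poisson summation gives
$$f_*(x)=\sum_{l\in\mathbb Z}e^{il\Omega x-l^2\Omega^2/2}f_0(x+il\Omega),\qquad f_0(x)=\frac{1-e^{-2\omega^2}\cos2\omega x}{L}.$$
For large $k$ we have $\omega\le1$. For real $x,y$,
$$Lf_0(x)\ge2e^{-2\omega^2}(\omega^2+\sin^2\omega x),\qquad |\sin\omega(x+iy)|^2\le\sin^2\omega x+\omega^2\sinh^2y .$$
Consequently $|f_0(x+iy)|$ and $|f_0'(x+iy)|$ are both at most $e^{3|y|}f_0(x)$. Therefore
$$|f_*-f_0|+|f_*'-f_0'|\le f_0\sum_{l\ne0}(2+|l|\Omega)e^{3|l|\Omega-l^2\Omega^2/2}=o(1/k)\,f_0 .$$

Let $J=[\log k,\,L-\log k]$. On $J$, the terms of $f_*-f$ and their derivatives sum to less than any fixed power of $1/k$, while $f_0$ is at least a constant times $L^{-3}$. The bound $o(1/k)f_0$ thus holds on $J$ with $f$ in place of $f_*$. Also,
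$$f_0'^2/f_0\le4\omega^2L^{-1}(1+e^{-2\omega^2}\cos2\omega x),$$
whose integral over $[0,L]$ is $4\omega^2$. Since $\int_0^Lf_0=1$, Minkowski's inequality yields
$$\int_Jf'^2/f\le(1+o(1))\{2\omega+o(1/k)\}^2=(2+o(1))\log k/k^2 .$$

By Cauchy–Schwarz, the integral outside $J$ is at most $\sum_ja_j^2E[\xi^21\{jh+\xi\notin J\}]$, where $\xi$ is standard normal. Atoms within $2\log k$ of $0$ or $L$ have total weight $O\{(\log k/L)^3\}$. The other atoms contribute at most $E[\xi^21\{|\xi|>\log k\}]$. Both quantities are $o(k^{-2})$. ∎

## S3. Proof of Theorem 1

On the line $\theta=-v_0t/B_0$, the variable $\hat\theta+v_0\hat t/B_0$ in (4) is independent of $\hat t$ and has a fixed law. Thus $\hat t\sim N(t,B_0)$ is sufficient on this line.

**(a)** Apply Lemma 1 with $\theta_1=0$ and $\theta_2=-v_0t/B_0$. The Neyman–Pearson lemma for $(0,\theta_1)$ against $(t,\theta_2)$ gives the bound.

**(b)** We first show that, for $a,a'\ge0$,
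$$\int\min\{a^2\phi(x+c),\,a'^2\phi(x-c)\}\,dx\ \ge\ \Phi(-c)(a^2+a'^2)-\frac{\phi(c)}c(a-a')^2. \tag{6}$$
If $aa'=0$, this is Mills' inequality. Otherwise the integral equals $aa'\rho(y)$, where $y=\log(a/a')$ and
$$\rho(y)=e^y\Phi(-c-y/c)+e^{-y}\Phi(-c+y/c).$$
Differentiation gives $\rho(0)=2\Phi(-c)$, $\rho'(0)=0$ and
$$\rho''(y)-\rho(y)=-\frac{2\phi(c)}{c}e^{-y^2/(2c^2)}\ge-\frac{2\phi(c)}c .$$
By variation of constants, $\rho(y)\ge2\Phi(-c)\cosh y-2c^{-1}\phi(c)(\cosh y-1)$. Multiplying by $aa'$ proves (6).

Now suppose that $c_\alpha(P^\circ)<c$. Apply Lemma 1 with $t_j=2cj\sqrt{B_0}$ and $\theta_j=-v_0t_j/B_0$. Rounding $\sqrt n\,\hat\tau$ to the nearest $t_j$ identifies $j$ with asymptotic error probability at most $\alpha$. Hence the limit experiment has a rule $\hat\jmath\in\{1,\dots,k\}$ with the same property. Averaging its error with weights $a_j^2$ gives
$$\alpha\ \ge\ \sum_{j=0}^k\big\{a_j^2\Pr\nolimits_j(\hat\jmath>j)+a_{j+1}^2\Pr\nolimits_{j+1}(\hat\jmath\le j)\big\}.$$
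Each summand is at least the left side of (6) with $(a,a')=(a_j,a_{j+1})$. By (5), inequality (2) must therefore fail. This proves the first claim.

For fixed $\eta>0$ and large $m$, a Taylor expansion shows that (2) holds at $c^2=z_{\alpha/2}^2-(1+\eta)\pi^2/m^2$. This proves the second claim.

**(c)** In (4), put $b=\theta/\sqrt{v_0+v_e}$ and $X=\hat\theta/\sqrt{v_0+v_e}$. Then $X\sim N(b,1)$. Independently,
$$\hat t+\sqrt\Gamma X\sim N(t',B_0-\Gamma),\qquad t'=t+\sqrt\Gamma b .$$
Apply Lemma 1 with $\theta_j=jh\sqrt{v_0+v_e}$, where $h$ is as in Lemma 2. Give $b$ the prior with mass $a_j^2$ at $jh$, and give $t'$ an independent normal prior whose variance tends to infinity.

By the identity of Brown (1971), the Bayes risk for $b$ is $1-I(f)$. The Bayes risk for $t=t'-\sqrt\Gamma b$ therefore tends to $B_0-\Gamma I(f)$. This bounds the maximum risk in (4) from below. The representation following Lemma 1 and Fatou's lemma transfer the bound to $\mathcal R(P^\circ)$, and Lemma 2 completes the proof. ∎

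## S4. The Correction Function

Throughout this section, $W=b+\xi$, where $\xi\sim N(0,\Sigma)$ has dimension at most $mr$. The matrix $\Sigma$ is any correlation matrix, possibly singular, and $b$ has at least $r$ zero coordinates. We write $w+s$ for the vector obtained by adding the scalar $s$ to every coordinate of $w$, and set
$$\partial H(w)=\frac{d}{ds}H(w+s)\Big|_{s=0},\qquad \nabla H(w)=\frac{H(w+h)-H(w)}h .$$
Lipschitz constants refer to the maximum norm. Fix $\eta\in(0,1)$ and $h_0<\infty$, put $M=\log m$, and assume
$$\frac{2\pi}{\sqrt{2(1-\eta)\log m}}\le h\le h_0 . \tag{7}$$
Constants $C$ depend only on $\eta$ and $h_0$. All limits are as $m\to\infty$, uniformly in $b,\Sigma,r$ and $h$.

Let $\chi(x)=\chi_0e^{-|x|/M}$ with $\chi_0=\tanh\{h/(2M)\}$. Then $\sum_{s\in h\mathbb Z}\chi(s)=1$ and $\int\chi\le h$. Define
$$N(w)=\frac1r\sum_j\chi(w_j),\qquad U(w)=\{1-N(w)\}_+ .$$
The function $N$ measures how densely the coordinates are packed near zero, in units of $r$ coordinates per length $h$. Both $\log N$ and $U$ are $1/M$-Lipschitz.

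We need a stability bound that does not depend on the dimension. Let $\zeta$ be centered normal with coordinate variances at most one. Put $p_l=\chi(w_l)/\sum_j\chi(w_j)$ and $R=\sum_lp_le^{|\zeta_l|/M}$. Jensen's inequality gives
$$\frac1R\le\frac{N(w+\zeta)}{N(w)}\le R,\qquad ER^2\le1+\frac CM,\qquad E|U(w+\zeta)-U(w)|\le\frac CM . \tag{8}$$
The last bound holds because $U$ is a 1-Lipschitz function of $\log N$.

**Lemma 3.** *For large $m$ there is a function $H$, depending on $\Sigma$ but not on $b$, such that*
$$E\nabla H(W)\ge U(b)^2-CM^{-1/2},\qquad \|H\|_\infty\le Cm^{1-\eta}M^5,\qquad \operatorname{Lip}(H)\le Cm^{2-\eta}M^2 .$$

**Proof.** *Step 1: a kernel and its unbiased estimator.* Consider the damped Fejér kernel
$$F(x)=\Big\{\frac{\sin(\pi x/h)}{\pi x/h}\Big\}^2e^{-x^2/(2M^2)} .$$
It is nonnegative, and $F(0)=1$. Its first factor sums to one over every translate of $h\mathbb Z$. Since $e^{-y^2/2}(e^{3y}-1)\le C\sqrt y$ for $y\ge0$, we have, for every $x$,
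$$\sum_{s\in h\mathbb Z}F(x-s)\le1,\qquad \sum_{s\in h\mathbb Z}F(x-s)\big(e^{3|x-s|/M}-1\big)\le CM^{-1/2}. \tag{9}$$

The first factor of $F$ is the characteristic function of the triangular distribution $\mu$ on $[-2\pi/h,2\pi/h]$. Define the real function
$$\tilde F(y)=\frac{M}{\sqrt{M^2-1}}\int\exp\Big\{\frac{-y^2+2i\omega M^2y+\omega^2M^2}{2(M^2-1)}\Big\}\,\mu(d\omega).$$
A Gaussian integral shows that $E\tilde F(x+\xi_j)=F(x)$. By (7), $e^{\omega^2/2}\le m^{1-\eta}$ on the support of $\mu$, so
$$|\tilde F(y)|\le Cm^{1-\eta}e^{-y^2/(2M^2)},\qquad |\tilde F'(y)|\le Cm^{1-\eta}M. \tag{10}$$

*Step 2: definition of $H$.* Let $\Sigma_j$ be the $j$th column of $\Sigma$, and put $\Pi_jw=w-w_j\Sigma_j$. Then $\Pi_jW$ is independent of $W_j$, and the coordinates of $\Pi_j\xi$ have variance at most one. For $s\in h\mathbb Z$, let
$$\Psi_s(w)=\frac1r\sum_j\tilde F(w_j)\,U(\Pi_jw+s)-U(w+s).$$
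Set $H_0=0$ and
$$H_s(w)=h\sum_{l=1}^{s/h}\Psi_s(w-lh)\quad(s>0),\qquad H_s(w)=-h\sum_{l=0}^{|s|/h-1}\Psi_s(w+lh)\quad(s<0).$$
These sums telescope to give $\nabla H_s(w)=\Psi_s(w)-\Psi_s(w-s)$. Define $H=\sum_s\chi(s)H_s$.

*Step 3: size of $H$.* We have $\|\Pi_jw+s-w\|_\infty\le|w_j|+|s|$. Hence $U(\Pi_jw+s)>0$ implies $N(w)\le e^{(|w_j|+|s|)/M}$, and so
$$U(\Pi_jw+s)\le e^{(|w_j|+|s|)/M}/N(w).$$
By (10), $|\tilde F(y)|e^{|y|/M}\le Cm^{1-\eta}\chi(y)/\chi_0$. Summing over $j$, and alternatively using $U\le1$, gives
$$\|\Psi_s\|_\infty\le Cm^{1-\eta}\min\{e^{|s|/M}/\chi_0,\ m\}.$$
Thus
$$\|H\|_\infty\le Cm^{1-\eta}\sum_s|s|\min\{1,me^{-|s|/M}\}\le Cm^{1-\eta}M^4/h\le Cm^{1-\eta}M^5 .$$
By (10), $\operatorname{Lip}(\Psi_s)\le Cm^{2-\eta}M$. Since $\sum_s|s|\chi(s)\le CM$, the Lipschitz bound follows.

*Step 4: the expectation.* By independence,
$$E\Psi_s(W)=\frac1r\sum_jF(b_j)\,EU(\Pi_jW+s)-EU(W+s).$$
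Every term of the sum is nonnegative. Keep $r$ terms with $b_j=0$, for which $F(b_j)=1$ and $\Pi_jW=b+\Pi_j\xi$. Then (8), applied at $b+s$, gives $E\Psi_s(W)\ge-C/M$.

Similarly, $\sum_s\chi(s)E\Psi_s(W-s)=\Xi-EU(W)$, where
$$\Xi=\frac1r\sum_j\sum_s\chi(s)F(b_j-s)\,EU\{b+\Pi_j\xi-(b_j-s)\Sigma_j\}.$$
Let $\nu=N(b)$. Let $p_l$ and $R_j$ be the weights and the variable in (8) for $w=b$ and $\zeta=\Pi_j\xi$. At the argument of $U$ in the last display, $N\ge\nu/y$, where $y=R_je^{|b_j-s|/M}\ge1$. We claim that
$$\nu(1-\nu/y)_+\le\nu(1-\nu)_++y^2-1 .$$
Indeed, the left side vanishes if $\nu\ge y$. Otherwise it exceeds $\nu(1-\nu)_+$ by at most $\nu^2(1-1/y)\le y^2-1$.

Also, $\chi(s)/r\le\nu p_je^{|b_j-s|/M}$. Combining these bounds with (8) and (9),
$$\Xi\le\sum_jp_j\sum_sF(b_j-s)e^{|b_j-s|/M}\Big\{\nu U(b)+e^{2|b_j-s|/M}ER_j^2-1\Big\}\le\nu U(b)+CM^{-1/2}.$$
Finally, $EU(W)\ge U(b)-C/M$. Altogether,
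$$E\nabla H(W)\ge(1-\nu)U(b)-CM^{-1/2}=U(b)^2-CM^{-1/2}.\qquad∎$$

**Lemma 4.** *For large $m$ there is a function $\delta$, depending on $\Sigma$ but not on $b$, with $\|\delta\|_\infty\le C/(mh)$ and $\operatorname{Lip}(\delta)=o(1)$, such that*
$$E\Big[2\nabla\delta(W)+\sup_{0\le s\le h}\delta(W+s)^2\Big]\le-(1-\eta)^5\frac{4\pi^2}{m^2h^2}. \tag{11}$$

**Proof.** Define
$$\Lambda=\min\Big\{1,\frac N{1-\eta}\Big\},\qquad \ell(w)=\int_0^\infty\Lambda(w-s)\,ds,\qquad L=\frac{mh}{1-\eta},\qquad a=\frac{(1-\eta)\pi}L .$$
Since $\int N(w+s)\,ds\le mh$, we have $0<\ell\le L$. Moreover, $\partial\ell=\Lambda$. The function $\log\ell$ is $1/M$-Lipschitz, so $\operatorname{Lip}(\ell)\le L/M$.

Put $\vartheta=a(\ell-L/2)$, so that $|\vartheta|\le(1-\eta)\pi/2$, and let $\delta_1=-2a\tan\vartheta$. Both $\|\delta_1\|_\infty$ and $\operatorname{Lip}(\delta_1)$ are at most $Ca$. Because $1-\Lambda\le U^2/\eta^2$,
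$$2\partial\delta_1+\delta_1^2=-4a^2+4a^2(1-\Lambda)\sec^2\vartheta\le-4a^2+4a^2C_\eta U^2,$$
where $C_\eta=\eta^{-2}\sec^2\{(1-\eta)\pi/2\}$.

A shift by $s\in[0,h]$ changes $\Lambda$ by at most $h/M$ and $\vartheta$ by at most $\pi/m$. Hence, uniformly in $w$ and $s$,
$$\nabla\delta_1(w)=\partial\delta_1(w)+o(a^2),\qquad \delta_1(w+s)=\delta_1(w)+o(a).$$

Set $\delta=\delta_1-2a^2C_\eta H$. By (7), $a\le CM^{1/2}/m$. Lemma 3 therefore gives $\|\delta-\delta_1\|_\infty=o(a)$ and $\operatorname{Lip}(\delta)=o(1)$. It also bounds the left side of (11) by
$$-4a^2+4a^2C_\eta\{E[U(W)^2]-U(b)^2\}+o(a^2).$$
By (8), this equals $-4a^2(1-o(1))$. Since $a=(1-\eta)^2\pi/(mh)$, inequality (11) follows. ∎

## S5. Proof of Theorem 2

*The Gaussian problem.* Suppose first that the scaled trial-only error is exactly $\sqrt{B_0}\,\xi_0$, with $\xi_0$ standard normal. Suppose that it is jointly normal with a vector $W$ as in Section S4, and that $\operatorname{Cov}(\sqrt{B_0}\,\xi_0,W_j)=\sqrt G$ for every $j$.

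For (a), take the smallest $h$ allowed by (7), and use
$$\hat\tau=\tilde\tau+\sqrt{G/n}\ \bar\delta(W),\qquad \bar\delta(w)=\frac1h\int_0^h\delta(w+s)\,ds. \tag{12}$$
Then $\partial\bar\delta=\nabla\delta$. Stein's identity and (11) give
$$nE(\hat\tau-\tau)^2=B_0+G\,E[2\partial\bar\delta(W)+\bar\delta(W)^2]\le B_0-2(1-\eta)^6G\,\frac{\log m}{m^2}.$$

For (b), we have $G=gB_0$. Put
$$\kappa=\sqrt{\frac g{1-g}},\qquad c^2=z_{\alpha/2}^2-(1-\eta)^6\frac{\pi^2}{m^2},\qquad h=2c\kappa .$$
This $h$ satisfies (7) for large $m$, with $h_0=2z_{\alpha/2}\kappa$. We can write $W/\sqrt{1-g}=W'+\kappa\xi_0$, where $W'$ is independent of $\xi_0$, has unit variances, and has at least $r$ zero means. Take $\delta$ from Lemma 4 for the covariance of $W'$. Use
$$\hat\tau=\tilde\tau-\sqrt{B_0/n}\ x(W),\quad\text{where }x(W)\text{ solves}\quad x+\kappa\,\delta\Big\{\frac W{\sqrt{1-g}}+\kappa(c-x)\Big\}=0. \tag{13}$$

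For large $m$, $\kappa^2\operatorname{Lip}(\delta)\le1/2$. The left side of the equation is then strictly increasing in $x$, and its root is a bounded Lipschitz function of $W$. Evaluating the left side at $\xi_0\pm c$ shows that $|\xi_0-x(W)|\le c$ if and only if
$$-c-\kappa\delta(W')\le\xi_0\le c-\kappa\delta(W'+h).$$
Condition on $W'$ and expand $\Phi$ to second order, using $\|\delta\|_\infty=O(1/m)$. The coverage probability equals
$$2\Phi(c)-1-c\kappa^2\phi(c)\,E\Big[2\nabla\delta(W')+\frac{\delta(W')^2+\delta(W'+h)^2}2\Big]+O(m^{-3}).$$
By (11), this is at least
$$2\Phi(c)-1+(1-\eta)^5\frac{\pi^2\phi(c)}{cm^2}-O(m^{-3}).$$
Our choice of $c$ gives $2\Phi(c)-1=1-\alpha-(1+o(1))(1-\eta)^6\pi^2\phi(c)/(cm^2)$. Thus the coverage exceeds $1-\alpha$ for large $m$.

*Transfer to the trial.* Fix such an $m$. If $\Gamma(P)=0$, the trial-only estimator proves (a), so assume $\Gamma(P)>0$. Use (12) and (13) with the pilot estimates of Section 5. By a diagonal argument, it suffices to bound their performance along an arbitrary sequence $Q_n\in\mathcal M$ converging to $P$.

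Consider the event that the pilot averages of $1$, $Y$ and $Y^2$ times each cell indicator are within $n^{-1/6}$ of their expectations under $Q_n$. By Hoeffding's inequality, its complement has probability $o(1/n)$. The complement is therefore negligible for the truncated estimators. On the event, for large $n$, $\hat{\mathcal S}$ contains every candidate valid at $Q_n$ and no candidate invalid at $P$.

Condition on any sequence of pilot samples in these events, and pass to a subsequence on which $\hat{\mathcal S}$ is constant. All pilot quantities converge to their values at $P$. In (a), the limit of $G$ is at least $\Gamma(P)$. In (b), $G\le\min_{S\in\hat{\mathcal S}}\hat\Gamma_S$ for large $n$, because $\Gamma>gB_0$.

Let $b_n$ be the first term of (3) with $\Delta_S(Q_n)$ in place of $\tilde\Delta_S$. It has at least $r$ zero coordinates. By the central limit theorem and the delta method,
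$$\big(\sqrt n\{\tilde\tau-\tau(Q_n)\},\ W-b_n\big)$$
converges to a centered normal vector whose covariance is the limit of the pilot estimate. Hoeffding's inequality also shows that $n\{\tilde\tau-\tau(Q_n)\}^2$ is uniformly integrable.

The scaled corrections, viewed as functions of $W-b_n$, are bounded and Lipschitz uniformly in $b_n$ and $\hat\Sigma$. Hence the scaled risk differs by $o(1)$ from its value in the Gaussian problem with parameters $(\hat B_0,G,\hat\Sigma,b_n)$. For any $c'>c$, place a Lipschitz function between the indicators of $[-c,c]$ and $[-c',c']$. The same argument then gives asymptotic coverage at least $1-\alpha$ with multiplier $c'$, so $c_\alpha(P)\le c$. Since $\eta$ is arbitrary, both parts follow. ∎

## S6. Proofs of the Corollaries

By Proposition 1, the laws generated by the admissible diagrams are contained in $\mathcal M$ and include the laws $Q_{n,t,\theta_j}$ of Lemma 1. Theorems 1 and 2 with $m=2^u$ therefore give Corollary 1.

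The upper bound in Corollary 2 is Lemma 2. For the lower bound, let $X$ have a mixture density $f$ with atoms $x_1,\dots,x_K$. Given the component, $W=(X-x_1,\dots,X-x_K)$ satisfies the conditions of Section S4 with $r=1$, $m=K$ and every entry of $\Sigma$ equal to one. Put $d(X)=\bar\delta(W)$, with $\bar\delta$ as in (12). Expanding $E\{d(X)-f'(X)/f(X)\}^2\ge0$ and integrating by parts gives
$$I(f)\ge-E[2d'(X)+d(X)^2]\ge2(1-\eta)^6\log K/K^2$$
for large $K$. Since $\eta$ is arbitrary, the result follows. ∎
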